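# Trading Width for Size in Causal Jointrees

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal treewidth bounds the cost of inference in Bayesian networks with unknown functional dependencies (mechanisms). It is defined through replications of these mechanisms. The complete replication is known to have the least width, $w^*$, but it can have exponentially many factors. We determine how much size can be saved by giving up width. For a DAG with $n$ nodes and in-degree $\Delta$, and any $s\ge 2\Delta$, capping the number of replicas gives width at most $w^*+s$ with at most $n^3(3\Delta+1)^{2n/s}$ factors. The exponent is optimal up to a constant factor. For fixed $w^*$, a causal jointree with these guarantees can be found in time polynomial in this size bound. For every fixed width, we also approximate $w^*$ within an additive $\Delta$, and causal treewidth within a factor of two, in polynomial time. Computing either one exactly is NP-hard already at width 13.

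## INTRODUCTION

A node of a Bayesian network is *functional* if its parents determine its value. Darwiche [2020] showed that functional nodes can speed up inference even when their functions are unknown. One replicates their factors, builds a jointree for the enlarged set of factors, and then thins its separators. The resulting width can be bounded on networks of unbounded treewidth [Darwiche, 2021], and it has been used to analyze counterfactual reasoning [Han et al., 2023].

Chen and Darwiche [2022] gave this method a formal basis. Their main result on replication is that the *complete replication* has the least width among all replications. Its size can be exponential, so they defined *causal treewidth* as the least width of a replication of polynomial size. To reduce size, they suggested ignoring some functional nodes, with no guarantee on the resulting width. They asked whether it suffices to search among subsets of the complete replication, and they used heuristics to construct and thin jointrees.

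We extend their optimality theorem to a trade-off between width and size that is tight up to a constant in the exponent. We also give an algorithm that constructs the corresponding jointrees, and show that the exact optimum is hard to find. To our knowledge, no additive guarantee for smaller replications and no hardness result at fixed width were previously available.

Several of our tools have precedents. Decompositions whose bags are functionally determined by a few variables were studied by Zabiyaka and Darwiche [2006] and by Adler [2008], who proved hardness and approximation results for her closure tree-width. Those parameters do not account for replicas. Cutting a DAG into blocks and unfolding the blocks into a tree is an idea used in space-efficient simulation [Williams, 2025, Shalunov, 2025]. Our lower bound adapts the layer-by-layer counting of pebbling trade-offs [Lengauer and Tarjan, 1982] from sequences to trees. Its closest analogue is the bound $\text{width}\cdot\log(\text{size})=\Omega(n/\log n)$ for tree-like resolution [Ben-Sasson, 2009]. Our algorithm uses disjoint paths in the manner of Thomas [1990], together with Marx's anti-isolation lemma [Pilipczuk and Wahlström, 2018].

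We first review replications and introduce their capped version. We then define skeletons, which are our main tool, and use them to obtain the trade-off and the complexity results. The appendix contains all proofs.

## MOTIVATION AND PRELIMINARIES

Let $G$ be a DAG on a set $V$ of $n$ variables, some of which are declared functional. We write $\mathrm{pa}(X)$ for the parents of $X$ and $\mathrm{fam}(X)=\mathrm{pa}(X)\cup\{X\}$ for its family. The largest number of parents is $\Delta\ge1$. Each variable has a factor over its family, which is called a *mechanism* if the variable is functional.

A *replication* is a multi-set that contains every mechanism at least once and every other factor exactly once. Its *size* is its number of factors. Its *multiplicity* is the largest number of copies of one factor.

A *jointree* for a replication is a tree whose leaves hold the factors. The separator of an edge consists of the variables mentioned on both of its sides. A *causal jointree* results from removing functional variables from separators. By Theorem 9 of Chen and Darwiche [2022], the permitted results are exactly those in which every functional $X$ satisfies two conditions:

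1. Each leaf that mentions $X$ is connected, through separators containing $X$, to exactly one leaf holding a mechanism for $X$.
2. No internal node has $X$ in exactly one incident separator.

The *cluster* of a leaf is the set of variables it mentions. The cluster of an internal node is the union of its incident separators. The *width* is the largest cluster size minus one, and the width of a replication is the least width of its causal jointrees.

The complete replication is built bottom-up. The number of copies of the mechanism for $X$ is the total number of factors for children of $X$, or one if $X$ has no children. We denote its width by $w^*$.

**Theorem 1** ([Chen and Darwiche, 2022, Theorems 15 and 16]). *Every replication has width at least $w^*$. The complete replication has size at most $nc^{\ell}$, where $c$ is the largest number of children and $\ell$ is the largest number of nodes on a directed path of functional nodes.*

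This theorem gives no information about the width of smaller replications. To study them, we use a description that omits separators.

**Definition 1.** *Consider a tree whose nodes carry sets of variables, called clusters. A **piece** of $X$ is a connected component of the nodes whose clusters contain $X$. The tree is a **cluster tree** for $G$ iff every variable has a piece, every non-functional variable has only one, and every piece of $X$ has a **host**, which is a node of the piece whose cluster contains $\mathrm{fam}(X)$.*

The width of a cluster tree is its largest cluster size minus one. Its multiplicity is the largest number of pieces of one variable.

## CAPPING REPLICATIONS

Our replication strategy makes one change to the complete strategy.

**Definition 2.** *For an integer $M\ge1$, the **capped replication** $\mathcal F_M$ is built bottom-up. The mechanism for $X$ receives $\min(M,\max(1,t))$ copies, where $t$ is the total number of factors for children of $X$.*

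This replication has size at most $nM$. It is contained in the complete replication, so it also obeys the size bound of Theorem 1.

**Theorem 2.** *The following are equivalent:*

*(a) Some replication of multiplicity at most $M$ has width at most $w$.*

*(b) Some cluster tree of multiplicity at most $M$ has width at most $w$.*

*(c) $\mathcal F_M$ has width at most $w$.*

*A cluster tree as in (b) can be converted in polynomial time into a causal jointree for $\mathcal F_M$ of width at most $w$.*

Up to a factor of $n$ in size, the search for a good replication therefore reduces to the choice of $M$. The harder question is how large $M$ must be.

A variable without children never needs two pieces. From now on we treat such variables as non-functional, which by Theorem 2 changes none of the widths of $\mathcal F_M$. We write $H$ for the subgraph of $G$ induced by the functional nodes.

## SKELETONS OF CAUSAL JOINTREES

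Much of a large causal jointree is spent on recomputing variables that are already determined by some cluster. A skeleton records what is determined and leaves out the recomputation.

**Definition 3.** *A variable $X\in F$ is **inner** in the set $F$ iff $X$ is functional and $\mathrm{pa}(X)\subseteq F$. The other members of $F$ form its **boundary** $\partial F$. A set is **closed** iff it contains every functional variable whose parents it contains. The least closed superset of $F$ is $\mathrm{cl}(F)$.*

We write $\|D,D'\|=|\partial D\cup\partial D'|$. Two closed sets form a *$k$-step* if one contains the other and $\|D,D'\|\le k$. A tree of sets has *running intersection* if the nodes containing any given variable are connected.

**Definition 4.** *A **$k$-skeleton** is a tree of closed sets, called **bags**, with boundaries of size at most $k$. It must have running intersection, every family must lie in some bag, and adjacent bags must form a $k$-step.*

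The recomputation that a skeleton omits can be supplied by any cluster tree for $H$, at an additive cost in width.

**Theorem 3.** *(a) $G$ has a $(w^*+1)$-skeleton.*

*(b) Given a $k$-skeleton, and a cluster tree for $H$ of width $u$ and multiplicity at most $M$, where $M\ge 1$, one can construct in polynomial time a cluster tree for $G$ of width at most $k-1+\max(u,\Delta)$ and multiplicity at most $n^2M$.*

Skeletons of bounded $k$ can also be found in polynomial time.

**Theorem 4.** *For $k\ge1$, one can find a $k$-skeleton, or determine that none exists, in time $n^{2^{O(k)}}$.*

There are only $n^{O(k)}$ possible bags, but this alone does not give an algorithm. The usual dynamic program over candidate bags treats the components left by a bag independently [Gottlob et al., 2021]. Here a larger bag can have a smaller boundary, so one component may have to be placed inside the branch of another. We prove that each subtree needs only $2^{O(k)}$ locations for such components.

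## TRADING WIDTH FOR SIZE

We can now state our main result.

**Theorem 5.** *Let $s\ge2\Delta$ be an integer and let*
$$M=\big\lfloor n^2(3\Delta+1)^{2n/s}\big\rfloor .$$
*Then $\mathcal F_M$ has width at most $w^*+s$. A causal jointree for $\mathcal F_M$ of width at most $w^*+s$ can be computed from $G$ in time $n^{2^{O(w^*)}}M^{O(1)}$.*

The bound depends neither on the number of children nor on the length of functional paths. No other strategy can improve its exponent by more than a constant factor, even on very restricted DAGs.

**Theorem 6.** *There is an absolute constant $\varepsilon>0$ with the following property. For all integers $\Delta\ge2$ and $2\Delta\le s\le\varepsilon n$, some DAG with $n$ nodes and in-degree at most $\Delta$ has $w^*\le\Delta+1$, while all its replications of width at most $w^*+s$ have size at least $\Delta^{\varepsilon n/s}$. This DAG has one root, and all its other nodes are functional.*

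Taking $s$ to be a suitable multiple of $n/\log n$ in these two theorems gives the price of the size restriction in the definition of causal treewidth.

**Corollary 1.** *Fix $\Delta\ge2$ and $a\ge4$. Over DAGs with $n$ nodes and in-degree at most $\Delta$, the largest gap between $w^*$ and the least width of a replication of size at most $n^a$ is $\Theta(n/\log n)$.*

## COMPUTING CAUSAL TREEWIDTH

Theorem 5 is a worst-case bound. Skeletons also let us compete with the best replication of a given DAG.

**Theorem 7.** *(a) An integer $w$ with $w\le w^*\le w+\Delta$ can be computed in time $n^{2^{O(w^*)}}$.*

*(b) Given $w,N\ge1$, one can in time $n^{2^{O(w)}}N^{O(1)}$ either determine that no replication of size at most $N$ has width at most $w$, or construct a causal jointree of width at most $2w$ with at most $n^4N$ factors.*

For each fixed $w$, treewidth at most $w$ can be recognized in linear time [Bodlaender, 1996]. Causal treewidth behaves differently.

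**Theorem 8.** *It is NP-hard to distinguish DAGs that have a replication of width 13 and size $O(n^2)$ from DAGs with $w^*\ge14$.*

Unless P = NP, the error therefore cannot be removed from either part of Theorem 7.

## CONCLUSION

We showed that giving up $s\ge2\Delta$ units of width reduces the necessary replication size to $n^{O(1)}\Delta^{\Theta(n/s)}$ in the worst case, for $\Delta\ge2$. Capping the complete replication attains this bound. At fixed width, approximately optimal causal jointrees can be constructed efficiently, while the exact optimum is NP-hard. We did not determine the constant in the exponent, the trade-off for $s<2\Delta$ when $\Delta$ grows, or whether skeletons can be found in time $f(k)n^{O(1)}$. Our lower bound concerns causal jointrees and does not restrict other inference methods.

## PROOFS

In a cluster tree we fix one host for each piece and call it *the* host. Consider a piece of $X$ and a directed path of $G$ that ends at $X$. The host lies in a piece of the preceding variable on the path, whose host lies in a piece of the variable before that, and so on. These pieces form the *trace* of the path. Their union is connected.

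A *supply path* of $X$ is a directed path to $X$ whose first node is its only non-functional node. We use three elementary facts.

- $\partial\,\mathrm{cl}(F)\subseteq\partial F$, and every closed $D$ equals $\mathrm{cl}(\partial D)$.
- $X\in\mathrm{cl}(F)$ iff $F$ meets every supply path of $X$.
- The function $|\partial F|$ is submodular.

The first two follow by induction in topological order. The third holds because $|\partial F|$ is $|F|$ minus the number of functional variables whose family lies in $F$.

### PROOF OF THEOREM 2

*(a) implies (b).* Take the clusters of a causal jointree. A non-functional variable has one piece, which contains the leaf holding its factor. A piece of a functional $X$ contains a leaf that mentions $X$ by condition 2, and hence a leaf holding its mechanism by condition 1. We obtain a cluster tree in which no variable has more pieces than copies of its factor.

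*(b) implies (c).* We prune as in Lemma 7 of Chen and Darwiche [2022]. While some $X$ has several pieces, one of which contains no host of a piece of a child of $X$, erase $X$ from that piece. In the resulting *pruned* tree, a childless variable has one piece, and every piece of any other variable contains the host of a piece of a child. By bottom-up induction, no variable has more pieces than its factor has copies in $\mathcal F_M$.

For each piece, attach to its host a new leaf holding the corresponding factor. Keep only the subtree spanned by the new leaves. For each piece of $X$, put $X$ on the edges of the subtree spanned by those new leaves that are attached to this piece and mention $X$. Non-functional variables receive their usual separators, and conditions 1 and 2 hold. Every new cluster is contained in an old one. Any remaining copies in $\mathcal F_M$ go to leaves that already hold the same mechanism, as in Theorem 13 of Chen and Darwiche [2022].

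Finally, (c) implies (a) by definition. ∎

### PROOF OF THEOREM 3

*(a)* Take a cluster tree of width at most $w^*$. Subdivide each edge by a node carrying the intersection of the two clusters, and then replace every cluster by its closure. Families remain covered. Adjacent bags are nested, and both boundaries lie in the larger of the two clusters, so they form a $(w^*+1)$-step.

For a supply path $P$, the nodes whose clusters meet $P$ form a subtree. This is because every piece of a variable on $P$ has a trace reaching the unique piece of the first variable of $P$. The nodes whose bags contain $X$ are the intersection of these subtrees over all supply paths of $X$, so they are connected.

*(b)* Choose one bag for each family and keep only the subtree they span. It has at most $n$ leaves. Give a node with bag $D$ the cluster $\partial D$. Subdivide the edge between $D$ and $D'$ by a node with cluster $\partial D\cup\partial D'$, whose closure is the larger bag.

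We claim that every variable $X$ has at most $n$ pieces, and that each piece has a node $t$ whose cluster $B$ satisfies $\mathrm{pa}(X)\subseteq\mathrm{cl}(B)$. A non-functional $X$ has exactly one piece, which contains the bag chosen for its family. For a functional $X$, the bags in which $X$ is inner form a nonempty subtree, whose removal leaves at most $n$ components. Each component contributes at most one piece. This piece includes the subdivision node next to the subtree, which we take as $t$.

For each piece, put $K=B\setminus\{X\}$. Acyclicity gives $\mathrm{pa}(X)\subseteq\mathrm{cl}(K)$. Let $J_K$ be obtained from the given cluster tree for $H$ by restricting its clusters to $\mathrm{cl}(K)\setminus K$ and then adding $K$ to all of them. Its clusters have size at most $k+u$. In $J_K$, every piece of a variable in $\mathrm{cl}(K)\setminus K$ has a host with respect to $G$, since its parents lie in $\mathrm{cl}(K)$ and the non-functional ones lie in $K$.

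If $X$ is functional, join $t$ to a node containing $X$ in a fresh copy of $J_K$. Otherwise, attach to $t$ a node with cluster $B\cup\mathrm{pa}(X)$. For each $Y\in\mathrm{pa}(X)\setminus K$, join this node to a node containing $Y$ in a fresh copy of $J_K$.

Every piece now has a host, and each non-functional variable still has one piece. Every functional variable has a child, so every variable appears, by bottom-up induction. We attached at most $n^2$ copies. Each piece of a functional variable contains one of the original pieces of some copy, so the multiplicity is at most $n^2M$. All clusters have size at most $k+\max(u,\Delta)$. ∎

### PROOF OF THEOREM 4

We say *step* for $k$-step. A closed set is *small* if its boundary has size at most $k$. There are at most $(n+1)^k$ small sets.

A *partial skeleton* $T$ is a rooted tree of small bags, with running intersection, in which adjacent bags form steps. Let $Z(T)$ be the set of variables that occur in its bags but not in its root bag $D$. We require every family that meets $Z(T)$ to lie in a bag, and we then call $(D,Z(T))$ *feasible*. The subtree below any node is again a partial skeleton.

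The moral graph joins two variables when they share a family. A *$D$-component* is a component $C$ of the moral graph minus $D$. We write $N(C)$ for its neighbors outside $C$. The set $Z(T)$ is a union of $D$-components. For closed $D$, the set $V\setminus C$ is closed, since a functional variable of $C$ with no parent in $C$ would belong to $D$. Consequently, a closed set that meets $C$ has a boundary variable in $C$.

Call $C$ *terminal* if no variable outside $C$ has a parent in $C$. A small $D$ has at most $k$ non-terminal components. Indeed, each contains a parent of a variable in $\partial D$, and the parents of one variable are pairwise adjacent.

Deleting a terminal component from all bags preserves feasibility, because $\partial(E\setminus C)=\partial E\setminus C$. Hence, if $(D,Z)$ and $(D,Z')$ are feasible and share only terminal components, then $(D,Z\cup Z')$ is feasible: delete the overlap from one tree and identify the roots.

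We say that $D$ *serves* $C$ if $C$ is a terminal $D$-component and $(D,C)$ is feasible. The set $\mathrm{cl}(\emptyset)$ has empty boundary and lies in every bag. Thus a $k$-skeleton exists iff $\mathrm{cl}(\emptyset)$ serves all its components. We need three lemmas to compute this relation.

**Lemma 1** ([Hoppenworth et al., 2025, Lemma 2.3]). *Let $y,x_1,\dots,x_m$ be nodes of a digraph, and let $K_1,\dots,K_m$ be sets of at most $k$ arcs. Suppose that, for all $i,j$, node $y$ reaches $x_i$ after deleting $K_j$ iff $i=j$. Then $m\le2^k$.*

This is a sharpened form of the anti-isolation lemma. By reversing arcs and splitting nodes, it also holds for paths from $x_i$ to $y$ and sets $K_j$ of nodes.

**Lemma 2.** *Let $F$ minimize $|\partial F|$ subject to $L\subseteq F\subseteq U$.*

*(a) If $E,E'\subseteq U$, then $\|E\cap F,E'\cap F\|\le\|E,E'\|$.*

*(b) If $E,E'\supseteq L$, then $\|E\cup F,E'\cup F\|\le\|E,E'\|$.*

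*Proof.* Consider the digraph on $U$ formed by the arcs that enter inner variables of $U$. Suppose $K$ meets all paths from $\partial U$ to $L$. Let $F'$ consist of the nodes with a path to $L$ that avoids $K$ after its first node. Then $L\subseteq F'\subseteq U$. A node of $F'\setminus K$ is not in $\partial U$ and has all its parents in $F'$. Hence $\partial F'\subseteq K$ and $|K|\ge|\partial F|$.

By Menger's theorem, there are $|\partial F|$ disjoint paths from $\partial U$ to $L$. A node at which such a path starts in $F$ or enters $F$ belongs to $\partial F$. So each $x\in\partial F$ lies on its own path $P_x$, which is outside $F$ before $x$ and inside $F$ from $x$ on.

For each part, we map the set counted on the left injectively into $\partial E\cup\partial E'$. By symmetry, it suffices to describe the image of a variable contributed by $E$.

(a) Let $x\in\partial(E\cap F)$. If $x\notin\partial F$, then $x\in\partial E$, and we map $x$ to itself. Otherwise, walk backward on $P_x$ while the current node is inner in $E$. Since $E\subseteq U$, the walk stops at a node of $\partial E$, which is the image. Images of the second kind lie on distinct paths and outside $F\setminus\partial F$.

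(b) Let $x\in\partial(E\cup F)$. If $x\notin F$, map it to itself. Otherwise $x\in\partial F$, and we map it to the first node of $E$ on $P_x$ from $x$ on. This node exists since $L\subseteq E$, and it lies in $\partial E$. Images of the second kind lie on distinct paths and inside $F$. ∎

**Lemma 3.** *Let $T$ be a partial skeleton with root bag $D_0$. For each terminal $D_0$-component $C$ that is met or served by a bag of $T$, choose a node $p(C)$ of least depth whose bag meets or serves $C$. Then $p$ takes at most $f=k(k+1)2^k5^{2k+1}$ values.*

*Proof.* Write $D_t$ for the bag of node $t$. If $D_{p(C)}$ meets $C$, the *witness* of $C$ is the subtree of bags that meet $C$. Otherwise, it is a partial skeleton by which $D_{p(C)}$ serves $C$. In both cases the witness is rooted at $p(C)$ and covers every family that meets $C$. By running intersection, all bags from the root to $p(C)$ contain $N(C)$.

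*An obstruction.* Let $q$ be a proper ancestor of $p(C)$. Let $T'$ consist of the path from $q$ to $p(C)$ together with the witness. We claim that no closed $F$ with $N(C)\subseteq F\subseteq D_q$ satisfies both of the following:

(i) A decreasing sequence of steps leads from $D_q$ to $F$.

(ii) $\|E\cap F,E'\cap F\|\le\|E\setminus C,E'\setminus C\|$ for all adjacent bags $E,E'$ of $T'$.

Suppose such an $F$ exists. Intersect the bags of $T'$ with $F\cup C$, which is closed because $C$ is terminal. We have the disjoint unions
$$\partial\big(E\cap(F\cup C)\big)=\partial(E\cap F)\cup(\partial E\cap C),\qquad \partial E=\partial(E\setminus C)\cup(\partial E\cap C).$$
By (ii), adjacent bags still form steps, so $F$ serves $C$. By (i), so does $D_q$. This contradicts the choice of $p(C)$.

*Incomparable values.* We show that at most $k2^k$ values of $p$ are pairwise incomparable under ancestry. We may assume that none of them is the root.

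Let $q$ be the parent of $p(C)$. Let $K$ consist of the variables of $\partial D_q$ that have a directed path to $N(C)$ whose later nodes are all inner in $D_q$. The set $F=\mathrm{cl}(K)$ contains $N(C)$, and it satisfies (i) because $\partial F\subseteq K\subseteq\partial D_q$. If no member of $K$ were inner in a witness bag, we would have $\partial(E\cap F)\subseteq\partial(E\setminus C)$ throughout $T'$, which gives (ii).

So some $x\in K$ is inner in a witness bag. Since $\mathrm{fam}(x)$ avoids $C$, the variable $x$ is inner in a bag of $T$ at or below $p(C)$. It is not inner in $D_q$, so it is inner in no bag outside that subtree. Follow its path to $N(C)$ until the first variable $y$ of $D_0$. Either $y=x$ or $y$ has a parent outside $D_0$, and in both cases $y\in\partial D_0$.

There are at most $k$ choices for $y$. Consider $m$ incomparable values with the same $y$, with parents $q_j$ and paths $P_j$ from $x_j$ to $y$. The $x_j$ are distinct, and none is inner in any $D_{q_i}$. In the digraph $P_1\cup\dots\cup P_m$, no arc therefore enters any $x_j$.

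Put $K_j=\partial D_{q_j}\setminus\{x_j\}$, which $P_j$ avoids. Take any path in this digraph from $x_i$ to $y$, with $i\ne j$. Walk backward from $y$ while the current node is inner in $D_{q_j}$. The walk stops at a node of $\partial D_{q_j}$. This node is not $x_j$, since no arc enters $x_j$. So the path meets $K_j$, and Lemma 1 gives $m\le2^k$.

*Values on one path.* Suppose a path from the root contains $(k+1)5^{2k+1}$ values of $p$. Number its nodes $0,1,\dots$ from the root. For a variable $X$, the positions at which $X$ is inner form an interval. Let $h(X)$ be a position in this interval, or $0$ if it is empty. Define
$$A_i=\{X\in\partial D_i:h(X)>i\},\qquad B_i=\{X\in\partial D_i:h(X)\le i\}.$$
For $i\le j$, a variable of $D_i\cap D_j$ outside $A_i\cup B_j$ is inner in both bags. Therefore
$$\partial(D_i\cap D_j)\subseteq A_i\cup B_j. \tag{1}$$
Adjacent bags form steps, so we also have
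$$|A_{i-1}\cup A_i|+|B_{i-1}|\le k,\qquad |A_{j+1}|+|B_j\cup B_{j+1}|\le k. \tag{2}$$

For an interval $I$ of positions, let $L(I)=\bigcap_{i\in I}D_i$. Let $U(I)$ be the union of the bags in the subtree of nodes whose nearest path node is in $I$. This set is closed. Indeed, the parents of a variable always lie together in some bag, and if they lie in $U(I)$ then they lie in the nearest bag of this subtree.

Let $\mu(I)$ be the minimum of $|\partial F|$ over $L(I)\subseteq F\subseteq U(I)$. Taking a closure shows that a closed set attains it. Put
$$\varphi(I)=\mu(I)+\min_{i\in I}|A_i|+\min_{i\in I}|B_i|.$$
Then $0\le\varphi(I)\le2k$, and none of the three terms decreases on passing to a subinterval.

Split the path into five intervals that share the chosen values of $p$ equally. If one has larger $\varphi$, pass to it and repeat. This happens at most $2k$ times. We reach an interval $I$ with consecutive parts $I_1,\dots,I_5$, each containing $k+1$ values of $p$ and agreeing with $I$ in all three terms.

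Let $F$ be the intersection of closed minimizers for $I_2$ and $I_4$. Both are minimizers for $I$, so $F$ is one too, by submodularity. Choose $q\in I_3$ that minimizes $|B_q|$ over $I$, and $a\in I_1$ that minimizes $|A_a|$ over $I$. Running intersection gives
$$L(I_2)\cap L(I_4)\subseteq F\subseteq U(I_2)\cap U(I_4)\subseteq D_q .$$

Consider the sets $D_i\cap D_j$, starting from $i=j=q$. First decrease $i$ to $a$, and then increase $j$ to the end of $I_4$. By (1), (2) and the choice of $q$ and $a$, this is a decreasing sequence of steps. All its members contain $L(I)$, and the last one lies in $F$. Replace each member $E$ by $\mathrm{cl}(E\cup F)$. By Lemma 2(b), the new sequence establishes (i).

At least $k+1$ components $C$ have $p(C)\in I_5$. At most $k$ of them meet the path bag following $I$, if there is one. Take a component that does not. All bags of its tree $T'$ lie in $U(I)\cup C$, and $N(C)\subseteq L(I_2)\cap L(I_4)\subseteq F$. Lemma 2(a), applied to $E\setminus C$ and $E'\setminus C$, establishes (ii). This contradicts the obstruction.

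The values of $p$ are thus covered by at most $k2^k$ paths from the root, each containing fewer than $(k+1)5^{2k+1}$ of them. ∎

*Proof of Theorem 4.* We decide whether $D^*$ serves $C^*$, for all small $D^*$ and terminal $D^*$-components $C^*$, in order of increasing $|C^*|$. Fix $C^*$. Call a terminal component *minor* if it is a proper subset of $C^*$. We already know which small sets serve which minor components. Let $S(D)$ be the union of the minor components served by $D$.

For a partial skeleton $T$ with root bag $D$ and $Z(T)\subseteq C^*$, let $Z^+(T)$ be $Z(T)$ together with all minor $D$-components served by a bag of $T$. By Lemma 3, this set is the union of

- at most $k+1+kf$ individual $D$-components, and
- all minor $D$-components served by one of at most $f$ small sets.

The individual components are the non-terminal ones, possibly $C^*$, and those that meet the bag of $p(C)$. We list all $n^{O(kf)}$ pairs $(D,Z)$ with $Z\subseteq C^*$ of this form. We then mark listed pairs by the following rules until nothing changes.

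1. Mark $(D,S(D))$.
2. If $(D,Z)$ and $(D,Z')$ are marked and share only terminal components, mark $(D,Z\cup Z')$.
3. Let $(D,Z)$ be marked and let $D,D'$ form a step. Obtain $Z_0$ by deleting from $Z$ the terminal components that meet $D'$. If $Z_0\cap D'=\emptyset$ and $Z'=(Z_0\cup D)\setminus D'$ is a union of $D'$-components, mark $(D',Z'\cup S(D'))$.

Every marked pair is feasible. For Rules 1 and 2 this was shown above. For Rule 3, put a new root $D'$ above a partial skeleton for $(D,Z_0)$. Running intersection holds because $Z_0\cap D'=\emptyset$. If $D\subseteq D'$, then $Z'=Z_0$. If $D'\subseteq D$, a family that meets $Z'$ lies in $Z_0\cup D$, so it meets $Z_0$ or lies in $D$. In both cases all required families are covered. Adding $S(D')$ is justified as in Rule 2.

Conversely, we show by induction that $(D,Z^+(T))$ is marked for every such $T$. Rule 1 handles a single node. If the root has several children, split them into two groups and use Rule 2.

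Now suppose the root has bag $D'$ and one child, with bag $D$ and subtree $T_1$. Apply Rule 3 to $Z^+(T_1)$. The set $Z(T_1)$ avoids $D'$ and is retained. Let $C$ be a retained component outside $Z(T_1)$. It avoids $Z(T)\cup D'$, so it has no neighbor in $Z(T)$. Since $N(C)\subseteq D\subseteq Z(T)\cup D'$, it is a minor $D'$-component. In the other direction, let $C$ be a minor $D'$-component outside $Z(T)$ that is served by a bag $E$ of $T_1$. It avoids $D$ and has $N(C)\subseteq D'\cap E\subseteq D$, so it is a retained component. Rule 3 therefore marks exactly $(D',Z^+(T))$.

Hence $D^*$ serves $C^*$ iff $(D^*,C^*)$ is marked. The total time is $n^{O(kf)}=n^{2^{O(k)}}$.

To output a skeleton, store a partial skeleton with each marked pair. Keep only the subtree spanned by its root and one bag per required family, and shortcut between equal bags on unbranched stretches that contain no chosen bag. Each stored tree then has $n^{O(k)}$ nodes. ∎

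### PROOF OF THEOREM 5

**Lemma 4.** *Let $b,g\ge1$ be integers and let $q=\lceil b/g\rceil$. A DAG with at most $n$ nodes, all functional, and in-degree at most $\Delta$ has a cluster tree of width at most $b+g\Delta-1$ and multiplicity at most $(q+1)^{n/b}$.*

*Proof.* Cut a topological order into blocks $\beta_1,\dots,\beta_r$ of size at most $b$, with $r\le\lceil n/b\rceil$. Split each block into at most $q$ groups of size at most $g$. Define a tree $T_j$ with root cluster $\beta_j$. For each group of $\beta_j$, the root has a child whose cluster is $\beta_j$ together with the parents of the group. Below each such child, attach a fresh copy of every $T_i$ with $i<j$.

In $T_r$, each piece of a variable of $\beta_i$ contains the root of a copy of $T_i$, and one child of that root is a host. By induction on $j-i$, the tree $T_j$ contains at most $(q+1)^{j-i}$ copies of $T_i$. ∎

*Proof of Theorem 5.* Take $g=\lfloor s/(2\Delta)\rfloor\ge1$ and $b=s+1-g\Delta>s/2$. Since $s+1\le2\Delta(g+1)\le4\Delta g$, we have $q\le3\Delta$. Lemma 4 gives a cluster tree for $H$ of width at most $s$ and multiplicity at most $(3\Delta+1)^{2n/s}$, in time polynomial in $M$.

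Run the algorithm of Theorem 4 for $k=1,2,\dots$. By Theorem 3(a), it succeeds for some $k\le w^*+1$. Now apply Theorem 3(b) and then Theorem 2. ∎

### PROOF OF THEOREM 6

*Construction.* Put $k=2s$, $L=1000k$, $d=\max(\Delta,1000)$ and $m=\lceil5L/d\rceil$. Take two layers of $L$ nodes. Let each node of the second choose $d$ *predecessors* in the first, independently and uniformly. The probability that some $m$ nodes have at most $3L/4$ predecessors in total is at most
$$4^L(3/4)^{md}\le\big(4\cdot(3/4)^5\big)^L<1 .$$
Fix a choice for which this does not happen, and use it between all consecutive layers in a stack of $h=\lfloor(n-1)/(1000L)\rfloor$ layers.

If $\Delta\ge1000$, the predecessors of a node are its parents. Otherwise they feed it through a private binary tree of auxiliary nodes. A layer and its auxiliary nodes use at most $1000L$ nodes. The first layer and all unused nodes are children of the single root. Applying Lemma 4 with $b=g=1$ to the non-root nodes, and adding the root to every cluster, gives $w^*\le\Delta+1$.

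*Rich regions.* A replication of width at most $w^*+s$ yields a cluster tree with clusters of size at most $\Delta+s+2\le k$, and with no more pieces than factors. By duplicating clusters, we may assume that the tree has maximum degree three and that the hosts are distinct leaves.

A *region* is a subtree joined to the rest by at most three edges. It is *$j$-rich* if it contains hosts for at least $L/2$ distinct variables of layer $j$. The whole tree is $h$-rich. Let $m'=m$ if $\Delta\ge1000$, and $m'=m+3k$ otherwise. In both cases $m'\le8L/d$.

A region with hosts for $m'$ distinct variables of layer $j\ge2$ is $(j-1)$-rich. To see this, let $Z$ be the union of the clusters at the inner ends of its boundary edges, so $|Z|\le3k$. If a piece meets the region and its variable is outside $Z$, then it lies in the region, along with its host. At least $m$ of the $m'$ variables have no auxiliary node in $Z$. They have at least $3L/4-3k\ge L/2$ predecessors outside $Z$, and following traces shows that each of these has a host in the region.

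*Counting.* In a $j$-rich region, mark hosts for $L/2$ distinct variables of layer $j$. Root the region at a node of degree at most two. Repeatedly cut off a lowest subtree with at least $m'$ marks. Each such subtree has fewer than $2m'$ marks. Merge the remainder with the last part. This gives $t>L/(4m')-1/2$ parts.

The numbers of edges leaving the parts sum to at most $2(t-1)+3$. So the number of parts that are regions is at least
$$\frac{2t-1}{4}>\frac{L}{8m'}-\frac12\ge\frac d{64}-\frac12\ge d^{1/3}.$$
These regions are disjoint and $(j-1)$-rich. By induction, there are at least $\Delta^{(h-1)/3}$ disjoint $1$-rich regions, and hence at least that many pieces. Since $h=\lfloor(n-1)/(2\cdot10^6s)\rfloor$, a sufficiently small $\varepsilon$ proves the theorem. ∎

### PROOF OF THEOREM 7

*(a)* Find the least $k\ge1$ for which a $k$-skeleton exists, and output $k-1$. Theorem 3(a) gives $k-1\le w^*$. Lemma 4 with $b=g=1$, together with Theorems 3(b), 2 and 1, gives $w^*\le k-1+\Delta$.

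*(b)* We work first in $H$. For $O\subseteq B$ with $|B|\le w+1$, consider rooted trees of clusters of size at most $w+1$ with root cluster $B$. Require a chosen host in every piece, except for the root pieces of variables in $B\setminus O$. Let $m(B,O)$ be the least number of chosen hosts.

Every such tree is built from single nodes by identifying equal roots and adding new roots. So $m$ is generated by the rules
$$m(B,\emptyset)=0,\qquad m(B,\{X\})\le1\ \text{ if }\mathrm{fam}(X)\subseteq B,$$
$$m(B,O\cup O')\le m(B,O)+m(B,O'),$$
$$m(B',O')\le m(B,O)\ \text{ if }B\setminus B'\subseteq O\text{ and }O'\subseteq O\cap B'.$$
These rules add nonnegative costs. Knuth's [1977] generalization of Dijkstra's algorithm therefore computes all values up to $N$, along with trees attaining them, in time $n^{O(w)}N^{O(1)}$.

Suppose some replication of size at most $N$ has width at most $w$. Then $\Delta\le w$, and a $(w+1)$-skeleton exists. Restricting the corresponding cluster tree to $H$, and adding a root $\{X\}$, shows that $m(\{X\},\{X\})\le N$ for every $X$ in $H$. We reject if any of these three conditions fails.

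Otherwise, join the trees for all $X$ through one empty cluster. This is a cluster tree for $H$ of width at most $w$ and multiplicity at most $nN$. Theorems 3(b) and 2 give a causal jointree of width at most $2w$ for $\mathcal F_{n^3N}$. ∎

### PROOF OF THEOREM 8

We reduce from 3-coloring a graph with vertices $1,\dots,p-1$.

**Construction.** The DAG has two sides $e=1,2$, and we omit the superscript $e$ when it is clear. Each side has three gadgets, in which exactly the roots are non-functional.

- A root $\sigma^e$, a set $Y^e$ of two children of $\sigma^e$, and a set $K^e$ of six nodes that each have parents $Y^e$. Put $Y=Y^1\cup Y^2$ and $K=K^1\cup K^2$.
- A *forward track*. Node $r_0$ has parents $K$. For $1\le i\le p$, the set $L_i=\{\ell_{i1},\ell_{i2},\ell_{i3}\}$ consists of children of $r_{i-1}$, and $r_i$ has parents $L_i$.
- A *backward track*. The set $W_p$ consists of three roots. For $p\ge i\ge1$, node $a_i$ has parents $W_i$, and $W_{i-1}$ consists of three children of $a_i$. Fix a member $v_i$ of each $W_i$.

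Each side has the four-element *states*
$$Q_{2i}=\{r_i\}\cup W_i,\qquad Q_{2i-1}=L_i\cup\{a_i\},\qquad Q_*=\{r_0\}\cup W_p .$$
List $m=4p+3$ pairs, each consisting of a state of side 1 and a state of side 2:
$$(Q_0,Q_*),\dots,(Q_{2p},Q_*),\ (Q_{2p},Q_{2p}),\ (Q_*,Q_{2p}),\dots,(Q_*,Q_0).$$
Let $S_j$ be the union of $Y$ and the $j$-th pair, so $|S_j|=12$. Add non-functional *links* $c_0,\dots,c_{m+1}$ with
$$\mathrm{pa}(c_0)=\{\sigma^1\},\qquad \mathrm{pa}(c_j)=\{c_{j-1}\}\cup S_j\ \ (1\le j\le m),\qquad \mathrm{pa}(c_{m+1})=\{c_m,\sigma^2\}.$$

Finally, add childless *tests*. For vertices $i,j$ and colors $\alpha,\beta$, the test $(i,\alpha,j,\beta)$ has parents $\ell^1_{i\alpha},v^1_i,\ell^2_{j\beta},v^2_j$. It is present if $i=j$ and $\alpha\ne\beta$, or if $ij$ is an edge and $\alpha=\beta$.

**From a coloring to a cluster tree.** Let $x$ be a proper coloring. Arrange the clusters $\mathrm{fam}(c_1),\dots,\mathrm{fam}(c_m)$ on a path. Between the $j$-th and the next, insert clusters containing $c_j$, the set $Y$, the state that does not change, and five more variables. Each has size 14. From $Q_{2i-2}$ to $Q_{2i-1}$, the sets of five are
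$$\{r_{i-1},a_i\}\cup W_{i-1},\qquad\{r_{i-1},a_i\}\cup L_i .$$
From $Q_{2i-1}$ to $Q_{2i}$, they are
$$\{r_i,a_i\}\cup L_i,\qquad\{r_i,a_i,v_i\}\cup\big(L_i\setminus\{\ell_{i,x(i)}\}\big),\qquad\{r_i,a_i\}\cup W_i .$$
On side 2 the order is reversed. Between $Q_*$ and $Q_{2p}$, use $\{r_0,r_p\}\cup W_p$.

Any track variable $X$ can be hosted by a branch that starts from $r_0$ or $W_p$ and whose clusters consist of $X$ and two consecutive layers of the track. Use such a branch for $r_p$ at the clusters between $Q_*$ and $Q_{2p}$.

Extend the path on the left by $\{\sigma^1,c_0\}\cup S_1$. For each of $r_0^1$ and $r_0^2$, attach there the branch
$$\{r_0,\sigma^1\}\cup Y^2\cup K^2,\qquad\{r_0,\sigma^1\}\cup K,\qquad\{\sigma^1\}\cup Y^1\cup K^1 .$$
Extend the path on the right by $\{\sigma^2,c_m\}\cup S_m$. Attach there the two symmetric branches and the cluster $\mathrm{fam}(c_{m+1})$.

Every test has $\alpha\ne x(i)$ or $\beta\ne x(j)$. So some path cluster contains its two parents from one side, together with the state $Q_*$ of the other side. Attach there a cluster consisting of that state and the family of the test, and host the other two parents by branches along their tracks.

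The result is a cluster tree of width 13 with $O(n^2)$ pieces. The proof of Theorem 2 turns it into a causal jointree with at most that many factors. Its width is exactly 13, since $|\mathrm{fam}(c_1)|=14$.

**From a cluster tree to a coloring.** Suppose $w^*\le13$. Take a pruned cluster tree $T$ with clusters of size at most 14, and contract edges between equal clusters. Let $h_j$ be the host of $c_j$. For $1\le j\le m$, its cluster is exactly $\mathrm{fam}(c_j)$.

*Claim 1. Suppose one side of an edge contains no $h_j$ and no occurrence of $\sigma^1$ or $\sigma^2$, and the cluster at the opposite end of the edge does not contain $K$. Then this side contains no host of $r_0^1$ or $r_0^2$.*

Suppose it contains such a host $t$. Walk from $t$ toward the edge, and let $z$ be the last node before the cluster first fails to contain $K$. Some member of some $K^e$ is dropped there. Its piece through $z$ is hosted on the side of $z$, at a node containing $Y^e$. The two pieces of $Y^e$ at this node must reach an occurrence of $\sigma^e$, so they contain $z$. The cluster of $z$ is therefore exactly $K\cup Y^e$.

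Since $T$ is pruned, we can pass from the piece hosted at $t$ to a piece of a child, and continue until we reach a link or a test. From a test, follow a trace along a backward track to a root, whose only piece contains some $h_j$. The pieces used connect $t$ to some $h_j$, so one of them contains $z$. None belongs to a variable of $K\cup Y$, a contradiction.

*Claim 2. For $1\le j\le m$, node $h_j$ separates $h_0,\dots,h_{j-1}$ from $h_{j+1},\dots,h_{m+1}$.*

Each group is connected through links that are absent from $h_j$, so it lies in one component of $T-h_j$. Suppose both lie in the same component $\Theta$. Then $\Theta$ contains the pieces of $\sigma^1$ and $\sigma^2$ and, by Claim 1, all hosts of $r_0^1$ and $r_0^2$. The piece of each root in a set $W_p$ also meets $\Theta$, since that root belongs to at least two of the sets $S_1,\dots,S_m$.

The neighbor of $h_j$ in $\Theta$ contains $c_{j-1}$ and $c_j$. Its cluster differs from that of $h_j$, so it lacks some $X\in S_j$. The piece of $X$ through $h_j$ then avoids $\Theta$. In particular, $X$ is neither a node $r_0$ nor a member of a set $W_p$.

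Take a directed path to $X$ inside its gadget, starting at $\sigma$, at $r_0$ or in $W_p$. This path meets $S_j$ only in $X$. Its trace, without the piece of $X$, is connected, avoids $h_j$, and meets the piece of $X$. So it avoids $\Theta$. But the piece of its first variable meets $\Theta$, a contradiction.

By Claim 2, the nodes $h_0,\dots,h_{m+1}$ lie on a path in this order. Call its part from $h_1$ to $h_m$ the *spine*, and call $h_{2p+2}$ the *center*. The *left end* is the component of $T-h_1$ containing $h_0$, and the *right end* is the component of $T-h_m$ containing $h_{m+1}$. They contain the pieces of $\sigma^1$ and $\sigma^2$, respectively.

The pieces of $Y^1$ through $h_m$ must reach the left end, and those of $Y^2$ through $h_1$ must reach the right end. So all spine clusters contain $Y$, and none contains $K$. By Claim 1, every host of $r_0^1$ or $r_0^2$ lies in an end.

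Call a node *left* if it is outside the component of $T$ minus the center that contains the right end. Define *right* nodes symmetrically. Every node is left or right.

*Claim 3. For each $1\le i<p$, there is a color $x^1(i)$ such that no left node contains both $\ell^1_{i,x^1(i)}$ and $v^1_i$.*

We work on side 1. Let $\lambda$ and $\rho$ be the nodes $h_j$ with states $Q_{2i-1}$ and $Q_{2i}$. Let $\Theta$ be the component of $T-\lambda$ containing $\rho$, and $\Theta'$ the component of $T-\rho$ containing $\lambda$.

Consider a piece of a variable in $L_i$ that contains a left node. Its trace to $r_0$ avoids the center, so it reaches the left end. The trace also avoids $\rho$, and only the given piece can contain $\lambda$. So the piece lies in $\Theta'$, and it contains $\lambda$ if it meets $\Theta$.

Similarly, consider a piece of a variable in $W_i$. Its trace to $W_p$ reaches the center and avoids $\lambda$, and only the given piece can contain $\rho$. So the piece lies in $\Theta$, and it contains $\rho$ if it meets $\Theta'$.

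Call the pieces of $L_i\cup\{a_i\}$ through $\lambda$, and those of $W_i\cup\{r_i\}$ through $\rho$, *principal*. The principal piece of $r_i$ consists of left nodes in $\Theta$, so its host lies in all three principal pieces of $L_i$. The principal piece of $a_i$ lies in $\Theta'$, so its host lies in all three principal pieces of $W_i$. If the claim fails, then all three principal pieces of $L_i$ also meet the principal piece of $v_i$.

If a piece through $\lambda$ meets a piece through $\rho$, they meet on the path from $\lambda$ to $\rho$. Let $y$ be the first node of this path that lies in the principal pieces of both $r_i$ and $v_i$. Its cluster contains $L_i$, $r_i$ and $v_i$. It also contains $a_i$, or else all of $W_i$. This gives at least six variables.

The same cluster contains a link, the four variables of $Y$ and the three roots of $W_p^2$. It contains $r_0^2$ as well, because the piece of $r_0^2$ through $\rho$ avoids the center and must reach the left end. The total is at least 15, which proves the claim.

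Symmetrically, we obtain colors $x^2(j)$ for side 2 and right nodes. A test $(i,x^1(i),j,x^2(j))$ would have no host, so no such test exists. The tests with $i=j$ force $x^1=x^2$, and the tests for edges force this coloring to be proper. ∎
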